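# On a Recovery Problem with Matrix Dilations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which data determine the terms of a sum

$$f(\mathbf x)=\sum_{j=1}^m g_j\big(\|A_j(\mathbf x-\mathbf t_j)\|^2\big),\qquad \mathbf x\in\mathbb R^n,\quad m\le M,$$

with unknown shifts $\mathbf t_j$ and unknown nonzero real matrices $A_j$. We prove that the $d$-th powers of $N$ pairwise non-proportional, nonnegative quadratic polynomials are linearly independent for every integer $d\ge N-1$. The method gives two recovery theorems. First, let $g_j(u)=c_j(1+u)^s$ with $s$ known, where $s\le\frac12$ or $2s\in\mathbb Z$, and $s\notin\{0,\dots,2M-2\}$. Then the derivatives of $f$ up to order $4M-2$ at one point determine all the terms, once like terms are collected. Second, let $m\ge2$, let the $A_j$ have rank at least two, and let the inner quadratics be pairwise non-proportional. If the $g_j$ are unknown and continuous, and no term is a polynomial on a given connected open set, then the values of $f$ there determine each term on that set up to a polynomial of degree at most $2m-4$. All three bounds are best possible.

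## §1. Introduction

We study functions of the form

$$f(\mathbf x)=\sum_{j=1}^m g_j\big(\|A_j(\mathbf x-\mathbf t_j)\|^2\big),\qquad \mathbf x\in\mathbb R^n, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and only an upper bound $M$ on $m$ is given. Scalar matrices $A_j$ give radial basis functions with individual shape parameters. Matrices of rank one give ridge functions, and general matrices give elliptical basis functions. We wish to identify the terms of (1) from $f$.

Buhmann and Pinkus [2] recover $M$ shifts of a known function, or $M$ ridge dilates $g(\mathbf a_j\cdot\mathbf x)$, from derivatives up to order $2M-1$ of $\hat f$ or of $f$. Their formula (12) finds ridge directions from derivatives of a single order. Behind this lies the classical fact that the $d$-th powers of $N$ pairwise independent linear forms are linearly independent when $d\ge N-1$. They also treat diagonal dilations without shifts, and unknown functions with certain radial asymptotics. Their Theorem 6 concerns shifts and dilates together, but it asks for $g,g'\in L^1(\mathbb R)$ and $\widehat{g'}(0)\neq0$, which no function satisfies.

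Our question is what replaces these counts when every term has its own matrix. Even on a line, a term then has two nonlinear parameters, so Vandermonde determinants no longer apply.

For arbitrary pairwise non-proportional polynomials, $N$ powers are known to be independent when $d>N(N-2)$. Bounds of this type come from Waring's problem for polynomials [9], [10], and are used in recent work on the identifiability of neural networks [7]. Reznick [10] showed that $\lfloor d/2\rfloor+2$ complex binary quadratic forms can have dependent $d$-th powers when $d\ge4$. We show that for *nonnegative* quadratics the threshold is $d\ge N-1$, exactly as for linear forms.

For non-integer powers the closest result is that of Kalai, Moitra and Valiant [6]. They used the heat equation to show that a nonzero combination of $N$ Gaussians has at most $2N-2$ zeros. Gaussians are limits of dilates of $(1+x^2)^s$ as $s\to-\infty$. For finite powers, Wronskian estimates as in [8] give bounds superlinear in $N$. We find all real $s$ for which the bound $2N-2$ holds for every $N$. They include the multiquadric and all inverse multiquadrics. For unknown $g_j$, earlier work includes [3] on ridge functions and [5] on elliptical densities whose generators satisfy additional conditions.

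Our approach is to regard a shift and a dilate as one complex variable $w$. A linear functional applied to a suitable kernel then gives a generalized analytic function of $w$ in the sense of Vekua [12], whose zeros can be counted by winding numbers. Counting interior zeros from boundary behaviour is a familiar idea for planar elliptic equations; see Alessandrini [1]. We also use a rule of signs due to Sylvester [11].

Section 2 contains the bounds for zeros. In Section 3 we prove the independence of powers (Theorem 6) and the recovery of multiquadric sums (Theorem 8). Unknown $g_j$ are treated in Section 4, whose main result is Theorem 9. These are uniqueness theorems. We make no claim about stability or efficient computation.

Some positivity is indispensable. The identity

$$(x^2+2xy)^4+(2xy+y^2)^4+(x^2-y^2)^4=2(x^2+xy+y^2)^4$$

from [10] shows that Theorem 6 fails for real indefinite forms. Likewise,

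$$\log xy+\log (x+1)(y+1)=\log x(y+1)+\log (x+1)y,\qquad x,y>0,$$

shows that Theorem 9 fails for indefinite quadratics.

## §2. Hermite Interpolation by Powers of Quadratic Forms

Let $H_k$ be the space of real forms of degree $k$ in $(x,y)$, and $P_k$ the space of polynomials in $x$ of degree at most $k$. A *zero* of an even or odd homogeneous function of $(x,y)$ is a line through the origin on which it vanishes. Zeros are counted with multiplicity, and their number is unchanged by invertible linear substitutions.

We call a real number $s$ **admissible** if $s\le\frac12$ or $2s\in\mathbb Z$.

**Theorem 1.** *Let $Q_1,\dots,Q_l\in H_2$ be positive definite and pairwise non-proportional. Let $\nu_1,\dots,\nu_l$ be positive integers with sum $N$, and let $s\notin\{1,\dots,N-1\}$ be admissible. If the $p_j\in H_{2\nu_j-1}$ are not all zero, then*

$$F=\sum_{j=1}^l Q_j^{\,s-\nu_j}\,p_j$$

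*has at most $2N-1$ zeros.*

Equivalently, Hermite interpolation at $2N$ real nodes by the functions $F(x,1)$ is always uniquely solvable.

We need some preparation. For real $x$ and complex $w\ne x$ put

$$K_w(x)=|x-w|^{2s-2}(x-\bar w),$$

with $K_x(x)=0$ if $s>\frac12$. For $0\le a<\nu$,

$$\frac{\partial^aK_w}{\partial w^a}=(-1)^a(s-1)\cdots(s-a)\,|x-w|^{2(s-\nu)}(x-w)^{\nu-1-a}(x-\bar w)^{\nu}. \tag{2}$$

A *Hermite functional with $k$ nodes* is a real linear combination $\Lambda$ of the functionals $h\mapsto h^{(a)}(x_i)$, $0\le a<\mu_i$, where the $x_i$ are distinct real numbers and $\sum\mu_i=k$. We associate with it the function

$$\Gamma(w)=\Lambda K_w .$$

It is real analytic away from the nodes, and $\Gamma(\bar w)=\overline{\Gamma(w)}$. We have $\partial K_w/\partial\bar w=-s|x-w|^{2s-2}$ and $\operatorname{Im}K_w=|x-w|^{2s-2}\operatorname{Im}w$. Hence, in the upper half-plane $\mathbb C_+$,

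$$\frac{\partial\Gamma}{\partial\bar w}=-s\,\frac{\operatorname{Im}\Gamma}{\operatorname{Im}w}. \tag{3}$$

Suppose that $\Gamma\not\equiv0$ in $\mathbb C_+$, and that its first nonzero Taylor term at $w_0\in\mathbb C_+$ has degree $\nu\ge1$. The right side of (3) is $O(|w-w_0|^\nu)$, so $\partial/\partial\bar w$ annihilates this term. Therefore

$$\Gamma(w)=c\,(w-w_0)^\nu+O(|w-w_0|^{\nu+1}),\qquad c\ne0. \tag{4}$$

Thus $w_0$ is an isolated zero, and its order equals the winding number of $\Gamma$ around it. Let $Z(\Gamma)$ be the sum of the orders of the zeros in $\mathbb C_+$. Winding numbers on fixed circles are stable. Hence an inequality $Z(\Gamma)\ge N$ persists under changes of $\Lambda$ and $s$ that alter $\Gamma$ sufficiently little on a suitable compact subset of $\mathbb C_+$.

Now let $s\neq\frac12$ and $\Lambda h=\sum_{i=1}^k a_ih(x_i)$. On the real axis $\Gamma$ equals

$$\gamma(u)=\sum_{i=1}^k a_i|x_i-u|^{2s-2}(x_i-u).$$

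We call $\Lambda$ *regular* if the following hold:

- $\sum a_i\ne0$, and all zeros of $\gamma$ away from the nodes are simple;
- if $s<\frac12$, then every $a_i\ne0$;
- if $s>\frac12$, then every $\gamma(x_i)\ne0$.

For $k\ge2$, regularity can be achieved by an arbitrarily small change of the $a_i$. Indeed, the nonvanishing conditions exclude finitely many hyperplanes. Moreover $\gamma(u)/K_u(x_1)=a_1+\psi(u)$ with $\psi$ independent of $a_1$, and by Sard's theorem we may choose $-a_1$ not to be a critical value of $\psi$.

**Lemma 2.** *Let $s\ne\frac12$, let $\Lambda$ be regular with $k$ nodes, and let $r$ be the number of real zeros of $\gamma$. Then*

$$2Z(\Gamma)=\begin{cases}k-1-r,& s<\frac12,\\ r-1,& s>\frac12.\end{cases} \tag{5}$$

*If $s$ is also admissible, then $2Z(\Gamma)\le k-1$.*

**Proof:** We count winding numbers in the whole plane. As $w\to\infty$,

$$\Gamma(w)=-\Big(\sum a_i\Big)|w|^{2s-2}\,\bar w\,(1+o(1)),$$

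so the winding number on a large circle is $-1$.

Write $w=u+iv$. At a real zero, $\Gamma_u=\gamma'$ and $\Gamma_v=i\gamma'/(1-2s)$. The Jacobian is $(\gamma')^2/(1-2s)$, so this zero is isolated and has winding number $\operatorname{sgn}(1-2s)$.

If $s>\frac12$, then $\Gamma$ is continuous and nonzero at each node. If $s<\frac12$, the unbounded term $a_iK_w(x_i)$ dominates near $x_i$, and the winding number there is $-1$.

The zero set is therefore compact and discrete, hence finite. By (4) and symmetry, the non-real zeros contribute $2Z(\Gamma)$. We obtain $-1=2Z+r-k$ for $s<\frac12$, and $-1=2Z-r$ for $s>\frac12$. This is (5).

It remains to show that $r\le k$ when $\kappa=2s-1$ is a positive integer. For odd $\kappa$ this follows from Sylvester's rule [11], and the following proof covers both parities. Let $\varepsilon$ be either the constant $1$ or the sign function. We claim that, for every integer $\kappa\ge0$ and pairwise independent $\lambda_i\in H_1$,

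$$R=\sum_{i=1}^k a_i\,\varepsilon(\lambda_i)\,\lambda_i^\kappa$$

has at most $2k$ sign changes around the unit circle.

This is clear if $k=1$ or $\kappa=0$. Otherwise let $\mathbf e$ be a unit vector with $\lambda_k(\mathbf e)=0$. A small change of $a_1$ preserves any finite number of sign changes, so we may assume that $R(\pm\mathbf e)\ne0$. The derivative $D_{\mathbf e}R$ has the same form, with $k-1$ terms and exponent $\kappa-1$. On each of the lines $\lambda_k=\pm1$, the function $R$ has at most one sign change more than $D_{\mathbf e}R$. These lines project radially onto the circle without $\pm\mathbf e$, and the claim follows by induction.

Finally, $\gamma$ is the restriction to a line of an odd function $R$ of this form. Each simple zero of $\gamma$ gives two sign changes of $R$. Hence $r\le k$. ■

**Proof of Theorem 1:** Suppose that $F$ has $2N$ zeros; this includes the case $F\equiv0$. Choose coordinates in which none of them is the line $y=0$, and set $y=1$. After scaling, $Q_j=|x-w_j|^2$ with distinct $w_j\in\mathbb C_+$.

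The vanishing conditions are $2N$ linear equations for the $2N$ coefficients of the $p_j$, and their matrix is singular. Its rows are therefore dependent. That is, some nonzero Hermite functional $\Lambda$ with $2N$ nodes annihilates every space $Q_j^{s-\nu_j}P_{2\nu_j-1}$.

We first show that $\Gamma\not\equiv0$ in $\mathbb C_+$. Otherwise fix $w\in\mathbb C_+$ and use (2) with $\nu=N$. The constants in (2) are nonzero because $s\notin\{1,\dots,N-1\}$. So $\Lambda$ annihilates $|x-w|^{2(s-N)}(x-\bar w)^NP_{N-1}$ and, being real, also the conjugate space. Since $(x-w)^N$ and $(x-\bar w)^N$ are coprime, it annihilates $|x-w|^{2(s-N)}P_{2N-1}$. Polynomial Hermite interpolation then gives $\Lambda=0$, which is false.

By (2) and (4), $w_j$ is a zero of $\Gamma$ of order at least $\nu_j$. Hence $Z(\Gamma)\ge N$. Now replace the derivatives in $\Lambda$ by divided differences at $2N$ distinct nearby nodes. If $s=\frac12$, decrease $s$ slightly. Then make the functional regular. If these changes are small enough we still have $Z(\Gamma)\ge N$, whereas Lemma 2 gives $2Z(\Gamma)\le2N-1$. ■

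**Corollary 3.** *Let $Q_1,\dots,Q_N\in H_2$ be positive definite and pairwise non-proportional, and let $s\notin\{0,\dots,N-2\}$ be admissible. If the real numbers $c_j$ are not all zero, then*

$$F=\sum_{j=1}^N c_jQ_j^{\,s} \tag{6}$$

*has at most $2N-2$ zeros.*

**Proof:** We may assume that $N\ge2$, so that $s\ne0$. If $s+1$ is admissible, apply Theorem 1 to $xF$, with exponent $s+1$ and all $\nu_j=1$.

Otherwise $|s|<\frac12$. In any coordinates, Theorem 1 shows that $\partial F/\partial x$ has at most $2N-1$ zeros. In particular $F\not\equiv0$. Suppose that $F$ has $k>0$ zeros, and choose coordinates in which $y=0$ is one of them, of multiplicity $\mu$. Then $F(x,1)=O(|x|^{2s-1})$ tends to zero as $x\to\pm\infty$. By Rolle's theorem its derivative has at least $k-\mu+1$ real zeros. Also $\partial F/\partial x$ vanishes to order at least $\mu$ on $y=0$. Hence $k+1\le2N-1$. ■

**Remark:** For $s<0$, Theorem 1 bounds the number of critical points of $F(x,1)$ in (6) by $2N-1$. This is the bound conjectured by Gabrielov, Novikov and Shapiro [4] for the potential of $N$ point charges along a line that misses them. We claim no priority for this special case.

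If $s\in\{0,\dots,N-2\}$, then (6) is a polynomial, and it has at most $2N-4$ zeros unless it vanishes identically. Thus the bound $2N-2$ holds for all nonzero sums whenever $s$ is admissible. For every other exponent it fails.

**Proposition 4.** *Suppose that $s$ is not admissible and $N>s+3$. Then there is a sum (6) with at most $N$ terms for which $F(x,1)$ changes sign at least $2N-1$ times.*

**Proof:** We first show that, for positive definite $Q$, $\nu\ge1$ and $p\in H_{2\nu}$, the function $Q^{s-\nu}p$ is a limit of sums (6) with $\nu+1$ terms, uniformly on the unit circle.

We may take $Q=|z|^2$, where $z=x+iy$. On the circle, $p=\sum_{|k|\le\nu}\tau_kz^{2k}$, and by density we may assume that $\tau_\nu\ne0$. For $|w|<1$ the form $Q_w=|\bar z-wz|^2$ is positive definite, and $Q_w^s=|1-wz^2|^{2s}$ on the circle. For $k\ge0$ its coefficient of $z^{2k}$ is $w^k\rho_k(|w|^2)$, where $\rho_k$ is analytic and $\rho_k(0)=(-1)^k\binom sk\ne0$. Consider the system

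$$\sum_{j=1}^\nu v_j^k\,\rho_k(\epsilon^2|v_j|^2)=\epsilon^{\nu-k}\tau_k,\qquad k=1,\dots,\nu .$$

For $\epsilon=0$ it is solved by the $\nu$-th roots of $\tau_\nu/(\nu\rho_\nu(0))$. The Jacobian there is a Vandermonde matrix with rescaled rows, so the solution persists for small $\epsilon$. Then $\epsilon^{-\nu}\sum_jQ_{\epsilon v_j}^s$ differs from $p$ on the circle by a constant and by $O(\epsilon)$. A multiple of $Q^s$ removes the constant.

Now take $\nu=N-3>s$, $p\in P_{2\nu}$ and $h\in P_2$. By the above,

$$(1+\delta x^2)^{s-\nu}p(x)-(x^2+\delta)^{s-1}h(x),\qquad\delta>0,$$

is a pointwise limit of sums with $N$ terms. Letting $\delta\to0$, we see that it suffices to make $p(x)-|x|^{2s-2}h(x)$ change sign $2\nu+5$ times.

The exponents in this expression are $0,1,\dots,2\nu$ and the three non-integers $2s-2$, $2s-1$, $2s$. Choose all coefficients of $p$ and $h$ positive, the one belonging to the exponent $e$ being $\eta^{e^2}$. For small $\eta>0$, the term with exponent $e$ dominates at $|x|=\eta^{-2e}$.

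On $x<0$ the terms of $p$ alternate in sign, which gives $2\nu$ sign changes. On $x>0$ we use $2s-2>-1$ and $2s<2\nu$. Each non-integer exponent is immediately followed by an integer one, and the last two are also immediately preceded by one. This gives at least five more sign changes. ■

For integer exponents we can also admit semidefinite forms.

**Theorem 5.** *Let $Q_1,\dots,Q_l\in H_2$ be nonzero, positive semidefinite and pairwise non-proportional. Let $d$ and $\nu_1,\dots,\nu_l$ be positive integers with $\sum\nu_j\le d$. If*

$$\sum_{j=1}^l Q_j^{\,d-\nu_j}p_j=0,\qquad p_j\in H_{2\nu_j-1},$$

*then every $p_j$ is zero.*

**Proof:** By adding further forms we may assume that $\sum\nu_j=d$. Choose coordinates in which no $Q_j$ is a multiple of $y^2$. After scaling, $Q_j(x,1)=|x-w_j|^2$ with distinct $w_j$ and $\operatorname{Im}w_j\ge0$.

The spaces $Q_j^{d-\nu_j}P_{2\nu_j-1}$ have total dimension $2d=\dim P_{2d-1}$. If there is a nontrivial relation, some nonzero real functional $\Lambda$ on $P_{2d-1}$ therefore annihilates them all. Take $s=d$. Then $K_w$ is a polynomial of degree $2d-1$ in $x$, and $\Lambda$ can be represented by evaluations at any $2d$ distinct points. Also

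$$\gamma(u)=\Lambda\big((x-u)^{2d-1}\big),$$

and $\Lambda\mapsto\gamma$ is a linear bijection onto $P_{2d-1}$. In particular $\gamma\ne0$ and $\Gamma\not\equiv0$.

Let $d'$ be the sum of the $\nu_j$ with $w_j\in\mathbb C_+$. By (2) and (4), $Z(\Gamma)\ge d'$. Each real $w_j$ is a zero of $\gamma$ of order at least $2\nu_j$. Replace the corresponding factor $(u-w_j)^{2\nu_j}$ by $((u-w_j)^2+\eta)^{\nu_j}$, with $\eta>0$ small. After a further small change, $\gamma$ has exact degree $2d-1$ and simple zeros, of which at least $2(d-d')$ are non-real. Thus $r\le2d'-1$.

Represent the new functional at nodes that are not zeros of $\gamma$. It is regular, since $-\sum a_i$ is the leading coefficient of $\gamma$. We still have $Z(\Gamma)\ge d'$, while (5) gives $Z(\Gamma)\le d'-1$. ■

## §3. Recovery from Derivatives at a Point

We now pass to several variables.

**Theorem 6.** *Let $q_1,\dots,q_N$ be nonzero, nonnegative, pairwise non-proportional polynomials of degree at most two on $\mathbb R^n$. Then $q_1^d,\dots,q_N^d$ are linearly independent for every integer $d\ge N-1$. For $0\le d\le N-2$ they may be dependent.*

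**Proof:** Let $N\ge2$. Homogenizing gives positive semidefinite forms $Q_j$ on $\mathbb R^{n+1}$. For $i\ne j$ the polynomial $Q_i(\mathbf u)Q_j(\mathbf v)-Q_i(\mathbf v)Q_j(\mathbf u)$ is not zero. Choose $\mathbf u,\mathbf v$ at which none of these polynomials vanishes. The binary forms $Q_j(x\mathbf u+y\mathbf v)$ are then nonzero and pairwise non-proportional. Multiply a relation among their $d$-th powers by $x$, and apply Theorem 5 with $d+1$ in place of $d$ and all $\nu_j=1$.

For the last assertion take $u=1$ and $v=x_1^2$ in the finite difference identity

$$\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}(u+jv)^d=0. \tag{7}$$

■

We obtain a matrix analogue of the recovery of directions in [2, (12)]. Here and below, "determine" means uniquely up to the order of the terms, among all representations satisfying the stated assumptions.

**Corollary 7.** *Let $d\ge2M-1$ and*

$$f(\mathbf x)=\sum_{j=1}^m g_j(\|A_j\mathbf x\|^2),\qquad m\le M.$$

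*Assume that the matrices $A_j^TA_j$ are nonzero and pairwise non-proportional, and that the unknown $g_j$ are $C^{2d}$ near $0$ with $g_j^{(d)}(0)\ne0$. Then the derivatives of $f$ of the single order $2d$ at the origin determine $m$ and, up to positive factors, the $A_j^TA_j$. For $n\ge2$ this is false if $1\le d\le2M-2$.*

**Proof:** The data give the polynomial $\sum_jg_j^{(d)}(0)\|A_j\mathbf x\|^{2d}$. The difference of two such expressions involves at most $2M$ non-proportional forms. By Theorem 6, each term of one expression must cancel against a term of the other.

For the last assertion take $u=\|\mathbf x\|^2$ and $v=x_1^2$ in (7), and separate even from odd $j$. ■

For multiquadrics we can recover the shifts as well. Let

$$f(\mathbf x)=\sum_{j=1}^m c_j\,G\big(A_j(\mathbf x-\mathbf t_j)\big),\qquad G(\mathbf x)=(1+\|\mathbf x\|^2)^s,\quad m\le M, \tag{8}$$

with $s$ known. We assume that $c_j\ne0$, $A_j\ne0$, and that the polynomials $q_j=1+\|A_j(\mathbf x-\mathbf t_j)\|^2$ are distinct. Knowing $q_j$ is the same as knowing $A_j^TA_j$, and $\mathbf t_j$ modulo the kernel of $A_j$. For matrices of rank one, (8) is the second problem of [2] with $g(u)=(1+u^2)^s$.

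**Theorem 8.** *Let $s\notin\{0,\dots,2M-2\}$ be admissible.*

*(a) The derivatives of $f$ of order at most $4M-2$ at any one point determine $m$, the $c_j$ and the $q_j$ in (8). The order $4M-3$ does not suffice in general.*

*(b) If $n=1$, they are also determined by the values of $f$ at any $4M-1$ distinct points. Some sets of $4M-2$ points do not suffice.*

*If $s$ is not admissible and $2M>s+3$, then the first assertion of (b) is false.*

**Proof:** The difference of two distinct representations is a sum $\sum_{j=1}^Nc_jq_j^s$ with $1\le N\le2M$, nonzero $c_j$ and distinct $q_j$. Each $q_j$ has minimum $1$, so no two are proportional.

Given $\mathbf x_0$, choose $\mathbf v$ so that every $A_j\mathbf v\ne\mathbf 0$ and the numbers $q_j(\mathbf x_0+\mathbf v)/q_j(\mathbf x_0)$ are distinct. On the line $\mathbf x_0+x\mathbf v$ the $q_j$ are positive, of degree two, and pairwise non-proportional. By Corollary 3 the difference has at most $4M-2$ zeros on this line, counting multiplicity. This proves uniqueness in (a) and (b).

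Expanding in powers of $\|\mathbf x\|^2$ gives

$$\sum_{j=1}^{2M}(-1)^j\binom{2M-1}{j-1}G(\sqrt j\,\mathbf x)=O(\|\mathbf x\|^{4M-2}).$$

Separating even from odd $j$ shows that the order $4M-3$ does not suffice. For $n=1$, some nontrivial combination of the $2M$ even functions $G(\sqrt j\,x)$ vanishes at $\pm1,\dots,\pm(2M-1)$. Splitting it into two sums completes (b).

The last assertion follows by splitting the sum in Proposition 4 with $N=2M$. ■

## §4. Recovery with Unknown Radial Parts

We now let the $g_j$ be unknown and merely continuous, and we admit arbitrary ridge functions among the terms. An *inner polynomial* is either a nonzero linear form $\mathbf a\cdot\mathbf x$, or a quadratic $\|A(\mathbf x-\mathbf t)\|^2$ with $\operatorname{rank}A\ge2$. Two non-proportional inner polynomials are linearly independent modulo constants, since the linear ones vanish at $\mathbf 0$ and the quadratic ones have minimum $0$.

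**Theorem 9.** *Let $n\ge2$, $N\ge2$, and let $\Omega\subset\mathbb R^n$ be nonempty, open and connected. Let $q_1,\dots,q_N$ be pairwise non-proportional inner polynomials, and let $g_j$ be real and continuous on $q_j(\Omega)$. If*

$$\sum_{j=1}^N g_j(q_j(\mathbf x))=0,\qquad\mathbf x\in\Omega, \tag{9}$$

*then each term $f_j=g_j\circ q_j$ is a polynomial on $\Omega$ of total degree at most $2N-4$. This bound is attained for every $n$ and $N$.*

**Proof:** In (7) take $d=N-2$, $u=\|\mathbf x\|^2$ and $v=-2x_1$. Then $u+jv=\|\mathbf x-j\mathbf e_1\|^2-j^2$, so the bound is attained. We prove the bound in three steps.

*Reduction to the plane.* Fix $j$ and $\mathbf x_0\in\Omega$ with $\nabla q_j(\mathbf x_0)\ne\mathbf 0$. Restrict (9) to a small disc about $\mathbf x_0$ in a generic plane through that point. Up to additive constants, the $q_i$ restrict to inner polynomials, and $q_j$ still has nonzero gradient at $\mathbf x_0$. These inner polynomials are pairwise non-proportional, by the argument of Theorem 6 applied to the functions $q_i-q_i(\mathbf x_0)$.

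The planar result thus shows that $g_j$ is a polynomial of the required degree near $q_j(\mathbf x_0)$. Every interior point of the interval $q_j(\Omega)$ arises in this way. We may therefore assume that $n=2$.

*The terms are polynomials.* Suppose that $q_1$ is quadratic. After an affine change of variables, $q_1=z\bar z$ with $z=x+iy$. Write $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$, and

$$X_j=(\partial q_j)\,\bar\partial-(\bar\partial q_j)\,\partial .$$

Then $X_jf_j=0$ in the sense of distributions, and $X_1=\bar z\bar\partial-z\partial$.

Give $\bar z$ and $\partial$ the weight $1$, and $z$ and $\bar\partial$ the weight $-1$. An operator of weight $k$ raises eigenvalues of $X_1$ by $k$. For $j\ge2$, let $\beta_2$ and $\beta_1$ be the coefficients of $\bar z^2$ and $\bar z$ in $q_j$. They are not both zero, because $q_j$ is real and is not a combination of $q_1$ and $1$. So the part of $X_j$ of highest weight is

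$$T_j=-2\beta_2\,\bar z\partial\quad\text{if }\beta_2\ne0,\qquad T_j=-\beta_1\partial\quad\text{if }\beta_2=0 .$$

We claim that for each $j$ there are a differential operator $L$ with polynomial coefficients, and integers $a,b\ge0$, such that

$$Lf_1=\bar z^a\partial^bf_1,\qquad Lf_i=0\quad(2\le i\le j). \tag{10}$$

For $j=1$ take the identity. Suppose that $L$ serves for $j-1$. Commutation with $X_j$ does not increase the total degree of an operator in $z,\bar z,\partial,\bar\partial$. Hence $L$ and its repeated commutators with $X_j$ are linearly dependent. Since $X_jf_j=0$, the $k$-fold commutator applied to $f_j$ is $X_j^kLf_j$. It follows that $\chi(X_j)Lf_j=0$ for some monic polynomial $\chi$.

Now $Lf_1$ lies in an eigenspace of $X_1$. Therefore $\chi(X_j)Lf_1$ is a finite sum of components in such eigenspaces, and the component with the highest eigenvalue is $T_j^{\deg\chi}Lf_1$. Choose a polynomial $\pi$ equal to $1$ at this eigenvalue and to $0$ at the others. As $\bar z$ and $\partial$ commute, a constant multiple of $\pi(X_1)\chi(X_j)L$ satisfies (10) for $j$. This proves the claim.

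Apply the operator for $j=N$ to (9). Away from $z=0$ we get $\bar z^{a+b}g_1^{(b)}(z\bar z)=0$, so $g_1$ is a polynomial. The same holds for every quadratic $q_j$.

The sum of the remaining terms, which are ridge functions, is then a polynomial. Differentiating it along the level lines of all but one of them shows that each is a polynomial too.

*The degree.* Group the quadratic $q_j$ into classes with proportional leading forms, and let each linear $q_j$ be a class by itself. Suppose that there are $l$ classes. Let $N_\kappa$ be the size of class $\kappa$, and $F_\kappa$ the sum of its terms. Let $Q_\kappa$ be its leading quadratic form, or $q_j^2$ for a linear class. The $Q_\kappa$ are positive semidefinite and pairwise non-proportional.

Consider a quadratic class. After a linear substitution and rescaling, $q_j=|z-t_j|^2$ with distinct $t_j\in\mathbb C$. Suppose that its $g_j$ are not all zero. Let $k$ be their largest degree, and $c_j$ their coefficients of degree $k$. The coefficient of $\bar z^k$ in $F_\kappa$ is $\sum c_j(z-t_j)^k$. By Vandermonde's determinant, one of the sums $\sum c_jt_j^a$, $0\le a<N_\kappa$, is nonzero. Hence

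$$\deg F_\kappa\ge2k-N_\kappa+1\qquad\text{if }k\ge N_\kappa-1. \tag{11}$$

Moreover, $F_\kappa$ has degree at most $k$ in each of $z$ and $\bar z$. If $F_\kappa\ne0$, its leading form is therefore a power of $z\bar z$ times a form of degree $\min(\deg F_\kappa,\ 2k-\deg F_\kappa)$. This minimum is at most $k$, and by (11) it is at most $N_\kappa-1$ when $k\ge N_\kappa-1$. So in all cases the leading form of $F_\kappa$ is

$$Q_\kappa^{\,e}\,p,\qquad e\ge0,\quad\deg p\le N_\kappa-1. \tag{12}$$

Now suppose that some $f_j$ has degree at least $2N-3$, and put $D=\max_\kappa\deg F_\kappa$. We show that

$$D\ge N+l-2. \tag{13}$$

If $q_j$ is quadratic, then $k\ge N-1$ in its class, and (13) follows from (11) and $N_\kappa\le N-l+1$. If $q_j$ is linear, then $D\ge2N-3$, which gives (13) unless $l=N$ and $D=2N-3$. In that exceptional case every class is a single term, and only ridge terms can have the odd degree $D$. Their leading forms would give a relation among at most $N$ powers of pairwise independent linear forms, with exponent $D\ge N-1$. This is impossible, so (13) holds.

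The leading forms of those $F_\kappa$ that have degree $D$ sum to zero. If $D$ is even, multiply this relation by $x$. Its degree is then an odd number $2d-1\ge D$, and by (12) it reads

$$\sum_\kappa Q_\kappa^{\,d-\nu_\kappa}p_\kappa=0,\qquad 0\ne p_\kappa\in H_{2\nu_\kappa-1},\qquad 2\nu_\kappa-1\le N_\kappa ,$$

with $\nu_\kappa=1$ for a linear class. By (13),

$$2\sum\nu_\kappa\le N+l\le D+2\le2d+1 .$$

Thus $\sum\nu_\kappa\le d$, and Theorem 5 gives a contradiction. ■

**Corollary 10.** *Let $n$ and $\Omega$ be as in Theorem 9, and let $f=\sum_{j=1}^mg_j\circ q_j$, $m\ge2$, with pairwise non-proportional inner polynomials $q_j$. Assume that each $g_j$ is continuous and is not a polynomial on $q_j(\Omega)$. Then the values of $f$ on $\Omega$ determine $m$, the $q_j$ up to constant factors, and each term on $\Omega$ up to a polynomial of degree at most $2m-4$.*

**Proof:** Subtract two representations, and merge terms whose inner polynomials are proportional. By Theorem 9 every resulting term is a polynomial. Hence each term of one representation was merged with a term of the other. The relation therefore has exactly $m$ terms, and Theorem 9 gives the degree. ■
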